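\documentclass[11pt]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\wto}{\rightharpoonup}
\newcommand{\R}{\mathbb R}

\begin{document}
\title[Hybrid algorithms in arbitrary order]{Strong convergence of hybrid
extragradient-cutting algorithms in arbitrary order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the hybrid (Haugazeau-type) extragradient-cutting algorithm for $N$
pseudomonotone equilibrium problems, assuming only that each problem is visited
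infinitely often. We prove that it converges to the nearest common solution in
every finite-dimensional space. In a general Hilbert space it converges strongly
if $N\le3$, if all subfamilies of at most $N-3$ problems are regular, or if the
solution sets are affine. For best approximation we obtain strong convergence in
any order for four arbitrary closed convex sets when the cuts are under-relaxed.
We also obtain it for any finite number of closed subspaces, where plain products
of projections may diverge in norm. Under-relaxation cannot be omitted in general:
Haugazeau's algorithm with exact cuts can diverge for three sets in $\R^4$.\\
\textbf{Keywords:} Hybrid method, unrestricted control, extragradient method,
equilibrium problem, best approximation.\\
\textbf{MSC(2010):} Primary: 90C33; Secondary: 47J25, 65K10.
\end{abstract}
\maketitle

\section{\bf Introduction}
Let $K_i$, $i\in I=\{1,\dots,N\}$, be nonempty closed convex sets in a real
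Hilbert space $H$, and let $f_i:H\times H\to\R$ be bifunctions. Put
\[
EP(f_i)=\{x\in K_i:\ f_i(x,y)\ge0\ \ \forall y\in K_i\}.
\]
The problem of common solutions to equilibrium problems (CSEP) asks for a point of
$F=\bigcap_{i\in I}EP(f_i)$. The choice $f_i=0$ gives convex feasibility. The
choice $f_i(x,y)=\ip{A_ix}{y-x}$ gives common solutions of variational
inequalities \cite{CGRS}, and in particular common fixed points.

For pseudomonotone bifunctions, Hieu \cite{Hieu} introduced a parallel and a cyclic
hybrid extragradient-cutting algorithm, and proved that both converge strongly to
$P_Fx_0$. The cyclic algorithm visits one problem per step and projects $x_0$ onto
the intersection of two halfspaces. One is a new cut and the other summarizes the
past. This construction goes back to Haugazeau \cite{Hau}; see also \cite{BC,SS}.

The convergence proof depends on the order of the visits, called the
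\emph{control}. It uses $x_{n+1}-x_n\to0$ to carry a weak cluster point from one
problem to the next, and this works only across a bounded number of steps. Bounded
gaps between visits are a standard hypothesis for such methods \cite{BC,Com,CE}.
Other known options are to select a most violated constraint \cite{Com,Pang} or to
draw the indices independently at random \cite{Mad}. One can also change the
method, by storing all cuts or by waiting until every problem has reported. Our
question concerns the method as it stands. Does it converge under
\emph{unrestricted control}, that is, whenever each problem is visited infinitely
often?

For plain products of projections the corresponding question is classical. They
converge in finite dimensions \cite{Bru,EKN}, and in norm when all subfamilies of
the sets are boundedly regular \cite{Bau}. Weak convergence was proved by Amemiya
and Ando for subspaces \cite{AA}, and by Dye and Reich for three convex sets
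\cite{DR}. Norm convergence fails for subspaces \cite{Pas}, even for three of them
\cite{KM}. Moreover, the limit is in general not $P_Fx_0$. For best approximation,
Hundal and Deutsch \cite{HD} treated Dykstra's algorithm under unrestricted control
when the sets are polyhedra.

In this paper, we prove the following for unrestricted control.
\begin{itemize}
\item The hybrid extragradient-cutting algorithm converges strongly to $P_Fx_0$ if
every subfamily of at most $N-3$ problems is regular. This condition is automatic
in finite dimensions and void for $N\le3$. The algorithm also converges strongly
whenever the solution sets are affine (Theorem~\ref{th:EP}).
\item Haugazeau's algorithm with under-relaxed cuts converges strongly for any four
intersecting closed convex sets. With exact or under-relaxed cuts it converges
strongly for any finite number of intersecting closed affine subspaces and
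polyhedra (Corollary~\ref{cor:BA}). Thus the hybrid step restores the norm
convergence that is missing from the Amemiya--Ando theorem.
\item With exact cuts the algorithm can diverge for three sets in $\R^4$
(Example~\ref{ex:1}). For general strict cuts, convergence holds in all instances
if and only if $\dim H<\infty$ or $N\le3$ (Corollary~\ref{cor:iff}).
\end{itemize}

The first result rests on a feature of the cuts in \cite{Hieu} that is not used
there: they keep the solutions strictly inside. We show that this controls the
products of the Lagrange multipliers of the summarizing halfspace, and that this
control can replace the Fej\'er monotonicity which hybrid methods lack. We combine
it with two known devices: induction on the number of sets used in a time window
\cite{AA,Bau}, and following a weak cluster point until a new set is used
\cite{BK,DR}.

Section~\ref{pre} contains the assumptions and some standard facts.
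Section~\ref{main} contains the algorithm, the convergence theorems and the
examples.

\section{\bf Preliminaries}\label{pre}
We impose the following conditions on each $f_i$. They are implied by those of
\cite{Hieu}.
\begin{itemize}
\item[(A1)] For $x,y\in K_i$, $f_i(x,y)\ge0$ implies $f_i(y,x)\le0$.
\item[(A2)] There are $c_1,c_2>0$ such that, for all $x,y,z\in H$,
\[f_i(x,y)+f_i(y,z)\ge f_i(x,z)-c_1\|x-y\|^2-c_2\|y-z\|^2.\]
\item[(A3)] The functions $f_i(\cdot,y)$, $y\in K_i$, are weakly sequentially upper
semicontinuous on $K_i$. Alternatively, they are upper semicontinuous on $K_i$ and
$f_i(x,y)+f_i(y,x)\le0$ for all $x,y\in K_i$.
\item[(A4)] $f_i(x,\cdot)$ is convex and lower semicontinuous for each $x\in H$.
\end{itemize}
The next two lemmas are essentially known (see \cite{Hieu,QMH}). We include their
short proofs.

\begin{lemma}\label{lem:minty}
$EP(f_i)=\{x\in K_i: f_i(u,x)\le0\ \forall u\in K_i\}$. In particular, $EP(f_i)$
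is closed and convex.
\end{lemma}
\begin{proof}
One inclusion is (A1). By (A1) and (A2), $f_i(u,u)=0$ on $K_i$. Let $x$ belong to
the right-hand side, let $u\in K_i$, and put $u_t=x+t(u-x)$ for $0<t\le1$. By
convexity, $0\le tf_i(u_t,u)+(1-t)f_i(u_t,x)\le tf_i(u_t,u)$. Dividing by $t$ and
letting $t\to0$, we get $f_i(x,u)\ge0$.
\end{proof}

Fix $0<\lambda\le\Lambda$ with $\delta:=1-2\Lambda\max\{c_1,c_2\}>0$. For $x\in H$
and $t\in[\lambda,\Lambda]$ define
\begin{align*}
Y_i(x,t)&=\arg\min\{tf_i(x,u)+\tfrac12\|u-x\|^2:u\in K_i\},\\
Z_i(x,t)&=\arg\min\{tf_i(Y_i(x,t),u)+\tfrac12\|u-x\|^2:u\in K_i\}.
\end{align*}

\begin{lemma}\label{lem:eg}
Suppose that $EP(f_i)\neq\emptyset$.
\begin{itemize}
\item[(i)] If $z=Z_i(x,t)$ and $u\in EP(f_i)$, then
$\ip{x-z}{x-u}\ge(\frac12+\frac\delta4)\|x-z\|^2$.
\item[(ii)] If $\{v_k\}$ is bounded and $v_k-Z_i(v_k,t_k)\to0$, then
$v_k-Y_i(v_k,t_k)\to0$ and all weak cluster points of $\{v_k\}$ lie in $EP(f_i)$.
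\end{itemize}
\end{lemma}
\begin{proof}
Let $y=Y_i(x,t)$, $z=Z_i(x,t)$ and $u\in K_i$. The optimality conditions give
\begin{align*}
t(f_i(x,z)-f_i(x,y))&\ge\ip{x-y}{z-y},\\
t(f_i(y,u)-f_i(y,z))&\ge\ip{x-z}{u-z}.
\end{align*}
Adding them and using (A2), we obtain
\begin{equation}\label{eq:eg}
2tf_i(y,u)\ge\|z-u\|^2-\|x-u\|^2+\delta\big(\|x-y\|^2+\|y-z\|^2\big).
\end{equation}
For $u\in EP(f_i)$ the left side is nonpositive. This gives (i), because
$\|x-y\|^2+\|y-z\|^2\ge\frac12\|x-z\|^2$. In (ii) it gives $v_k-y_k\to0$, where
$y_k=Y_i(v_k,t_k)$. Hence every weak cluster point $w$ lies in $K_i$. By
\eqref{eq:eg}, $\liminf_k f_i(y_k,u)\ge0$ for all $u\in K_i$. The first alternative
in (A3) yields $f_i(w,u)\ge0$. The second, together with (A4), yields
$f_i(u,w)\le0$, and Lemma~\ref{lem:minty} applies.
\end{proof}

We need the classical multiplier rule for finitely many affine constraints, which
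requires no constraint qualification.

\begin{lemma}\label{lem:kkt}
Let $g_1,\dots,g_m$ be continuous affine functions on $H$, and let $x$ be the point
of least norm in the nonempty set $\bigcap_j\{g_j\ge0\}$. Then
$x=\sum_j\mu_j\nabla g_j$ for some $\mu_j\ge0$ with $\mu_jg_j(x)=0$.
\end{lemma}

For closed convex sets $S_i$ and $J\subset I$, write $S_J=\bigcap_{i\in J}S_i$, with
$S_\emptyset=H$. The family $\{S_i\}_{i\in J}$ is \emph{boundedly regular}
\cite{Bau} if $\max_{i\in J}d(v_k,S_i)\to0$ implies $d(v_k,S_J)\to0$ for every
bounded sequence $\{v_k\}$.

We call the subfamily $J$ of the CSEP \emph{regular} if $\{EP(f_i)\}_{i\in J}$ is
boundedly regular and, for each $i\in J$, the hypotheses of Lemma~\ref{lem:eg}(ii)
imply $d(v_k,EP(f_i))\to0$. If bounded subsets of every $K_i$ are relatively
compact, then all subfamilies are regular. Indeed, the sequences in both conditions
then have norm convergent subsequences, whose limits lie in the required sets.

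\section{\bf Main results}\label{main}
Throughout, $F\neq\emptyset$, and $\{I_n\}$ is a sequence of nonempty subsets of $I$
such that every index belongs to infinitely many of them. An index $i$ is
\emph{active} at step $n$ if $i\in I_n$. The sets $I_n$ may depend on the iterates
in any way.

\begin{algorithm}\label{alg}
(The hybrid extragradient-cutting algorithm with unrestricted control)\\
\textbf{Initialize.} Take $x_0\in H$, $\epsilon\in(0,\frac12]$ and $n:=0$.\\
\textbf{Step 1.} For each $i\in I_n$ choose $\lambda_n^i\in[\lambda,\Lambda]$ and
compute
\[y_n^i=Y_i(x_n,\lambda_n^i),\qquad z_n^i=Z_i(x_n,\lambda_n^i).\]
\textbf{Step 2.} For each $i\in I_n$ choose $\gamma_n^i\in[\epsilon,\frac12]$ and
form the cut
\begin{equation}\label{eq:cut}
h_n^i(u)=\ip{x_n-z_n^i}{x_n-u}-\gamma_n^i\|x_n-z_n^i\|^2.
\end{equation}
\textbf{Step 3.} Compute $x_{n+1}=P_{H_n\cap W_n}x_0$, where
\[
H_n=\{u:h_n^i(u)\ge0\ \forall i\in I_n\},\qquad
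W_n=\{u:\ip{x_n-x_0}{u-x_n}\ge0\}.
\]
\textbf{Step 4.} Increase $n$ by one and return to Step 1.
\end{algorithm}

The two algorithms of \cite{Hieu} correspond to $I_n=I$ and to
$I_n=\{(n\bmod N)+1\}$. Our proofs use only the following properties.

\begin{definition}
Let $S_1,\dots,S_N$ be closed convex sets with $F=S_I\ne\emptyset$, and let
$p=P_Fx_0$. A \emph{hybrid sequence} is a sequence generated by Step 3 from
continuous affine functions $h_n^i$, called cuts, such that
\begin{itemize}
\item[(C1)] $h_n^i\ge0$ on $S_i$;
\item[(C2)] for each $i$, the weak cluster points of the subsequence
$\{x_n:i\in I_n\}$ lie in $S_i$.
\end{itemize}
It is \emph{strict} if every cut is either identically zero or positive at $p$.
\end{definition}

After a translation we assume that $x_0=0$. Put $\ell_n(u)=\ip{x_n}{u-x_n}$, so that
$W_n=\{\ell_n\ge0\}$ and
\begin{equation}\label{eq:dist}
\|x_n-u\|^2=\|u\|^2-\|x_n\|^2-2\ell_n(u).
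\end{equation}

\begin{lemma}\label{lem:basic}
Under {\rm(C1)}, the sequence $\{x_n\}$ is well defined, $F\subset W_n$, and there
are $\theta_n,\mu_n^i\ge0$ such that
\begin{equation}\label{eq:agg}
\ell_{n+1}=\theta_n\ell_n+\sum_{i\in I_n}\mu_n^ih_n^i.
\end{equation}
Moreover, $\|x_n\|$ increases to some $r\le\|p\|$, and $x_{n+1}-x_n\to0$. If the
ball $B=\{u:\|u\|\le r\}$ meets $F$, then $x_n\to p$.
\end{lemma}
\begin{proof}
We have $\ell_0=0$. If $F\subset W_n$, then $F\subset H_n\cap W_n$, so $x_{n+1}$
exists. With the multipliers of Lemma~\ref{lem:kkt}, the two sides of
\eqref{eq:agg} have the same gradient and vanish at $x_{n+1}$. This proves
\eqref{eq:agg}, and hence $F\subset W_{n+1}$. By \eqref{eq:dist},
\[
\|x_{n+1}-x_n\|^2\le\|x_{n+1}\|^2-\|x_n\|^2,\qquad
\|x_n-p\|^2\le\|p\|^2-\|x_n\|^2.
\]
The remaining claims follow, since $B\cap F\ne\emptyset$ forces $r=\|p\|$.
\end{proof}

\begin{lemma}\label{lem:alg}
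Under {\rm(A1)--(A4)}, Algorithm~\ref{alg} generates a strict hybrid sequence for
the sets $S_i=EP(f_i)$, and $\max_{i\in I_n}\|x_n-z_n^i\|\to0$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:eg}(i), $h_n^i\ge\frac\delta4\|x_n-z_n^i\|^2$ on $S_i$. This gives
(C1) and strictness. From $h_n^i(x_{n+1})\ge0$ we get
$\epsilon\|x_n-z_n^i\|\le\|x_{n+1}-x_n\|\to0$. Now Lemma~\ref{lem:eg}(ii) gives
(C2).
\end{proof}

Fix a hybrid sequence and multipliers as in \eqref{eq:agg}. For $m\le n$ put
\[
\Theta(m,n)=\prod_{m\le l<n}\theta_l,\qquad I(m,n)=\bigcup_{m\le l<n}I_l.
\]
By \eqref{eq:agg}, $\ell_n-\Theta(m,n)\ell_m$ is a nonnegative combination of the
cuts of steps $m,\dots,n-1$. In particular,
\begin{equation}\label{eq:mono}
\ell_n(u)\ge\Theta(m,n)\,\ell_m(u)\qquad\text{for all }u\in S_{I(m,n)}.
\end{equation}
Write $[u,v]=r^2-\ip uv$. All weak cluster points lie in $B$, and for $u,v\in B$,
\begin{equation}\label{eq:form}
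[u,u]\ge0,\qquad 2[u,v]=[u,u]+[v,v]+\|u-v\|^2.
\end{equation}
All sequences of steps $\{m_k\},\{n_k\},\dots$ below tend to infinity. If
$x_{m_k}\wto w$, then $\ell_{m_k}(u)\to-[w,u]$ for every $u$. Put
$J(w)=\{i:w\in S_i\}$. Suppose also that $n_k\ge m_k$, $I(m_k,n_k)\subset J(w)$,
$x_{n_k}\wto w'$ and $\Theta(m_k,n_k)\to\Theta<\infty$. Then \eqref{eq:mono} with
$u=w$ gives
\begin{equation}\label{eq:lim}
[w',w]\le\Theta\,[w,w].
\end{equation}

Let $T(m)=\sup_{n\ge m}\Theta(m,n)$. We call $\{m_k\}$ \emph{stable} if
$\limsup_kT(m_k)<\infty$. Strictness is needed only to produce one stable sequence.

\begin{lemma}\label{lem:stable}
If the hybrid sequence is strict and $B\cap F=\emptyset$, then $T(m)\le2$ for
infinitely many $m$.
\end{lemma}
\begin{proof}
Since $0\notin F$, (C2) shows that not all $x_n$ vanish. Hence $x_n\ne0$ for all
large $n$. For such $n$, the function $\ell_n$ is a nonzero nonnegative combination
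of cuts, so $s_n:=\ell_n(p)>0$. The numbers $s_n$ are bounded. Given a large $M$,
choose $m\ge M$ with $2s_m\ge\sup_{n\ge M}s_n$. By \eqref{eq:mono},
$\Theta(m,n)s_m\le s_n\le2s_m$ for all $n\ge m$.
\end{proof}

\begin{lemma}\label{lem:prop}
Let $B\cap F=\emptyset$, let $\{m_k\}$ be stable, and let $x_{m_k}\wto w$. Let $t_k$
be the first step $t\ge m_k$ with $I_t\not\subset J(w)$. Then $[w,w]>0$. Every
sequence $\{n_k\}$ with $m_k\le n_k\le t_k$ satisfies
$\liminf_k\Theta(m_k,n_k)\ge\frac12$ and is stable.
\end{lemma}
\begin{proof}
The step $t_k$ exists because $J(w)\ne I$. Along a subsequence, $x_{t_k}\wto v$,
$\Theta(m_k,t_k)\to\Theta<\infty$, and a fixed index outside $J(w)$ is active at
$t_k$. By (C2), $v\ne w$. So \eqref{eq:form} and \eqref{eq:lim} give
$0<[v,w]\le\Theta[w,w]$, and therefore $[w,w]>0$.

Next take any subsequence along which $\Theta(m_k,n_k)\to\Theta'$ and
$x_{n_k}\wto w'$. The same relations give
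$\frac12[w,w]\le[w',w]\le\Theta'[w,w]$, so $\Theta'\ge\frac12$. Stability follows
from $T(n_k)\le T(m_k)/\Theta(m_k,n_k)$.
\end{proof}

We now introduce a condition that is void for $N\le3$.
\begin{itemize}
\item[(R)] Whenever $1\le|J|\le N-3$, the family $\{S_i\}_{i\in J}$ is boundedly
regular and, for each $i\in J$, $d(x_n,S_i)\to0$ along the steps at which $i$ is
active.
\end{itemize}

\begin{lemma}\label{lem:drift}
Assume {\rm(R)}. If $\{m_k\}$ is stable, $n_k\ge m_k$ and $|I(m_k,n_k)|\le N-3$,
then $x_{n_k}-x_{m_k}\to0$.
\end{lemma}
\begin{proof}
We use induction on $\max_k|I(m_k,n_k)|$. Splitting into finitely many
subsequences, we may assume that $I(m_k,n_k)=J$ for all $k$. If $J=\emptyset$, then
$n_k=m_k$. Otherwise fix $i\in J$, and let $l_k\ge m_k$ be the first step at which
$i$ is active. Then $I(m_k,l_k)\subset J\setminus\{i\}$, so $x_{l_k}-x_{m_k}\to0$ by
induction. By (R), $d(x_{m_k},S_i)\to0$.

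This holds for all $i\in J$, so there are $u_k\in S_J$ with $u_k-x_{m_k}\to0$. Thus
$\|u_k\|\to r$ and $\ell_{m_k}(u_k)\to0$. By \eqref{eq:dist}, \eqref{eq:mono} and
stability,
\[
\|x_{n_k}-u_k\|^2\le\|u_k\|^2-\|x_{n_k}\|^2-2\Theta(m_k,n_k)\ell_{m_k}(u_k)\to0.
\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:next}
Assume {\rm(R)} and $N\ge3$. In the situation of Lemma~\ref{lem:prop}, every weak
cluster point $w'$ of $\{x_{t_k}\}$ satisfies $|J(w')|=N-1$ and
$J(w')\not\subset J(w)$.
\end{lemma}
\begin{proof}
Pass to a subsequence along which $x_{t_k}\wto w'$ and a fixed index $j\notin J(w)$
is active at $t_k$. Then $j\in J(w')$, and so $w'\ne w$. Let $a_k$ be the least
$a\in[m_k,t_k]$ with $|I(a,t_k)|\le N-3$. It exists because
$I(t_k,t_k)=\emptyset$. By Lemma~\ref{lem:prop}, every sequence
$l_k\in[a_k,t_k]$ is stable. Lemma~\ref{lem:drift} and $x_{n+1}-x_n\to0$ therefore
give
\begin{equation}\label{eq:back}
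\max\{\|x_l-x_{t_k}\|:\ a_k-1\le l\le t_k\}\to0.
\end{equation}
Since $w'\ne w$, it follows that $a_k>m_k$ for large $k$. Along a further
subsequence, $I(a_k-1,t_k)$ is then a fixed subset $J'$ of $J(w)$ with
$|J'|\ge N-2$. By \eqref{eq:back} and (C2), $J'\subset J(w')$. Thus $J(w')$ contains
$J'\cup\{j\}$, which has at least $N-1$ elements. Finally, $J(w')\ne I$ because
$w'\in B$.
\end{proof}

\begin{theorem}\label{th:R}
Every strict hybrid sequence satisfying {\rm(R)} converges strongly to $P_Fx_0$.
\end{theorem}
\begin{proof}
If $N<3$, adjoin copies of $H$ that are always active and have zero cuts, until
$N=3$. By Lemma~\ref{lem:basic}, it suffices to derive a contradiction from
$B\cap F=\emptyset$. In that case the weakly compact sets
$B\cap S_{I\setminus\{i\}}$, $i\in I$, are pairwise disjoint. Hence there is
$\eta>0$ such that points of different sets are at distance at least $\eta$.

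By Lemma~\ref{lem:stable}, there are steps $m_k^0$ with $T(m_k^0)\le2$ and
$x_{m_k^0}\wto w_0$. Given a stable sequence $\{m_k^j\}$ with $x_{m_k^j}\wto w_j$,
let $m_k^{j+1}$ be the step $t_k$ of Lemma~\ref{lem:prop}. The new sequence is
again stable. Pass to a subsequence in $k$ such that
\[
x_{m_k^{j+1}}\wto w_{j+1},\qquad \Theta(m_k^j,m_k^{j+1})\to\Theta_j\ge\tfrac12.
\]
The subsequences are nested and $T(m_k^0)\le2$, so
\begin{equation}\label{eq:budget}
\Theta_0\Theta_1\cdots\Theta_L\le2\qquad\text{for every }L.
\end{equation}

By Lemma~\ref{lem:next}, $\|w_{j+1}-w_j\|\ge\eta$ for $j\ge1$. Put
$\alpha_j=[w_j,w_j]\in(0,r^2]$ and $\beta_j=\alpha_j+\eta^2/2$. For $j\ge1$,
relations \eqref{eq:form} and \eqref{eq:lim} yield
\[
\Theta_j\ge\frac{\beta_j+\beta_{j+1}}{2\alpha_j}
\ge\frac{\beta_j}{\alpha_j}\sqrt{\frac{\beta_{j+1}}{\beta_j}}
\ge\Big(1+\frac{\eta^2}{2r^2}\Big)\sqrt{\frac{\beta_{j+1}}{\beta_j}}.
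\]
The square roots telescope and $\beta_j\ge\eta^2/2$. Hence
$\Theta_1\cdots\Theta_L\to\infty$, contrary to \eqref{eq:budget}.
\end{proof}

For linear problems, neither strictness nor regularity is needed. Consider the
following condition.
\begin{itemize}
\item[(L)] There is a finite family $\mathcal A$ of nonempty closed affine
subspaces, and each cut $h$ carries a label $A\in\mathcal A$ on which $h$ is
constant, with value in $[0,h(p)]$. For each $A\in\mathcal A$, all weak cluster
points of $\{x_n\}$ along the steps where the label $A$ occurs lie in $A$.
\end{itemize}
If all $S_i$ are affine, then (L) holds with $S_i$ as the label of $h_n^i$. Indeed,
an affine function that is nonnegative on an affine subspace is constant there.

\begin{theorem}\label{th:L}
Every hybrid sequence satisfying {\rm(L)} converges strongly to $P_Fx_0$.
\end{theorem}
\begin{proof}
Put $s_n=\ell_n(p)\ge0$ and $\sigma(w)=\ip wp-r^2$. Then $x_{n_k}\wto w$ implies
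$s_{n_k}\to\sigma(w)$. For $\mathcal B\subset\mathcal A$, a
\emph{$\mathcal B$-passage} from $w$ to $w'$ is a sequence of windows $[m_k,n_k]$
such that $x_{m_k}\wto w$, $x_{n_k}\wto w'$, and all labels of steps
$m_k,\dots,n_k-1$ belong to $\mathcal B$. We claim that every such passage
satisfies
\begin{equation}\label{eq:claim}
w'=w\quad\text{or}\quad\sigma(w')>\sigma(w).
\end{equation}

Suppose first that $w\ne w'$ and that both points lie in every member of
$\mathcal B$. On the line through them, $\ell_{n_k}-\Theta(m_k,n_k)\ell_{m_k}$ is a
constant $\kappa_k$, and by (L)
\[0\le \kappa_k\le s_{n_k}-\Theta(m_k,n_k)s_{m_k}\le s_{n_k}.\]
Let $q$ be the point of least norm on this line. Then $[w,q]=[w',q]=[q,q]$, and
this number is positive because the line contains two points of $B$. Evaluation at
$q$ shows that $\Theta(m_k,n_k)$ is bounded. Pass to a subsequence with
$\Theta(m_k,n_k)\to\Theta$ and $\kappa_k\to\kappa\ge0$. Evaluating at $q$, $w$ and
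$w'$, we find
\[
\kappa=(\Theta-1)[q,q]=\Theta[w,w]-[w,w']=\Theta[w,w']-[w',w'].
\]
If $\Theta=1$, then $[w,w]=[w,w']=[w',w']$, which contradicts \eqref{eq:form}.
Hence $\Theta>1$, $\kappa>0$, and $\sigma(w')\ge\Theta\sigma(w)+\kappa>\sigma(w)$.

We prove \eqref{eq:claim} in general by induction on $|\mathcal B|$. If
$\mathcal B=\emptyset$, then $m_k=n_k$. Assume the claim for all proper subfamilies
of $\mathcal B$. An \emph{intermediate point} of a passage is a weak cluster point
of a sequence $\{x_{l_k}\}$ with $m_k\le l_k\le n_k$. Call the passage
\emph{ordered} if $\sigma(w')\le\sigma(v)\le\sigma(w)$ for every intermediate point
$v$.

Every ordered $\mathcal B$-passage has $w=w'$. If some label in $\mathcal B$ is
absent from infinitely many windows, this follows from the induction hypothesis.
Otherwise fix $A\in\mathcal B$. Its first occurrences in the windows give an
intermediate point $v\in A$ and a $(\mathcal B\setminus\{A\})$-passage from $w$ to
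$v$. As $\sigma(v)\le\sigma(w)$, induction gives $w=v\in A$. Since
$x_{n+1}-x_n\to0$, the last occurrences of $A$ give an intermediate point
$v'\in A$ and a $(\mathcal B\setminus\{A\})$-passage from $v'$ to $w'$. As
$\sigma(w')\le\sigma(v')$, we get $w'=v'\in A$. So $w$ and $w'$ lie in every member
of $\mathcal B$, and the case treated first forces $w=w'$.

Now suppose that a $\mathcal B$-passage has $\sigma(w')<\sigma(w)$. Move $m_k$ to a
maximizer of $s_l$ on $[m_k,n_k]$, and then move $n_k$ to a minimizer of $s_l$ on
the shortened window. A subsequence of the new windows is an ordered passage along
which $\sigma$ strictly decreases. This is impossible, so $\sigma$ never decreases
along a $\mathcal B$-passage. Consequently, if $\sigma(w')=\sigma(w)$, then all
intermediate points have this same value of $\sigma$. The passage is then ordered,
and $w=w'$. This proves \eqref{eq:claim}.

Any two weak cluster points of $\{x_n\}$ are joined by $\mathcal A$-passages in both
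directions, so they coincide. Thus $\{x_n\}$ converges weakly. By (C2) its limit
lies in $B\cap F$, and Lemma~\ref{lem:basic} completes the proof.
\end{proof}

We return to the CSEP.

\begin{theorem}\label{th:EP}
Assume {\rm(A1)--(A4)} and $F\ne\emptyset$, and let every index be active infinitely
often. The sequence $\{x_n\}$ of Algorithm~\ref{alg} converges strongly to $P_Fx_0$
in each of the following cases:
\begin{itemize}
\item[(i)] $\dim H<\infty$ or, more generally, bounded subsets of every $K_i$ are
relatively compact;
\item[(ii)] $N\le3$;
\item[(iii)] every nonempty subfamily of at most $N-3$ problems is regular;
\item[(iv)] every $EP(f_i)$ is an affine subspace.
\end{itemize}
Along the steps at which $i$ is active, $y_n^i$ and $z_n^i$ have the same limit.
\end{theorem}
\begin{proof}
Cases (i) and (ii) are contained in (iii). By Lemma~\ref{lem:alg}, $\{x_n\}$ is a
strict hybrid sequence. It satisfies (R) in case (iii) and (L) in case (iv), so
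Theorem~\ref{th:R} or Theorem~\ref{th:L} applies. The last assertion follows from
Lemmas~\ref{lem:alg} and \ref{lem:eg}(ii).
\end{proof}

\begin{remark}
Let $f_i(x,y)=\ip{A_ix}{y-x}$ with $A_i$ $L$-Lipschitz. Then (A1)--(A4) hold, with
$c_1=c_2=L/2$, if $A_i$ is monotone, or if $A_i$ is pseudomonotone and
$\dim H<\infty$. So Theorem~\ref{th:EP} applies to such variational inequalities
and to common fixed points of nonexpansive mappings. Case (iv) covers every
consistent finite system of equations $M_ix=b_i$ with bounded monotone linear
operators $M_i$, with no closed range assumption.
\end{remark}

Call a set a \emph{generalized polyhedron} if it is the intersection of a closed
affine subspace with finitely many closed halfspaces.

\begin{corollary}\label{cor:BA}
Let $S_1,\dots,S_N$ be closed convex sets with intersection $F\ne\emptyset$.
Generate $\{x_n\}$ by \eqref{eq:cut} and Step 3, with $z_n^i=P_{S_i}x_n$ and
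$\gamma_n^i\in[\epsilon,1]$. Then $x_n\to P_Fx_0$ under unrestricted control in each
of the following cases:
\begin{itemize}
\item[(i)] all $\gamma_n^i<1$, and all subfamilies of at most $N-3$ sets are
boundedly regular, as is always the case when $\dim H<\infty$ or $N\le4$;
\item[(ii)] all $S_i$ are generalized polyhedra.
\end{itemize}
\end{corollary}
\begin{proof}
The cut $h_n^i$ attains its minimum over $S_i$ at $z_n^i$, and this minimum is
$(1-\gamma_n^i)\|x_n-z_n^i\|^2$. This gives (C1), and also strictness in case (i).
As in Lemma~\ref{lem:alg}, $d(x_n,S_i)=\|x_n-z_n^i\|\to0$ along the steps at which
$i$ is active. This gives (C2), and (i) follows from Theorem~\ref{th:R}.

In case (ii), label $h_n^i$ by the affine subspace $A$ obtained from the description
of $S_i$ by turning the inequalities that are tight at $z_n^i$ into equations and
deleting the other inequalities. There are finitely many labels. A neighbourhood of
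$z_n^i$ in $A$ lies in $S_i$, so $h_n^i$ is constant on $A$, with value
$h_n^i(z_n^i)\in[0,h_n^i(p)]$. Since $z_n^i\in A$ and $x_n-z_n^i\to0$, condition (L)
holds, and Theorem~\ref{th:L} applies.
\end{proof}

We finally show that neither strictness nor (R) can be deleted from
Theorem~\ref{th:R}. Keep $x_0=0$, fix a unit vector $e$, and for $u,v\perp e$ put
\[
X(u)=\frac{e+u}{1+\|u\|^2},\qquad L_v(z)=\ip{e+v}{z-e}.
\]
Then $L_v(X(u))=\ip{v-u}{u}/(1+\|u\|^2)$. The point of least norm in $\{L_u\ge0\}$
is $X(u)$, and this halfspace equals $W_n$ when $x_n=X(u)$. We use two consequences,
for vectors $u,u',b$ orthogonal to $e$.
\begin{itemize}
\item[(E1)] If $\ip{u-u'}{u'}=0$ and $\vartheta\ge0$, the point of least norm in
$\{L_u\ge0\}\cap\{L_{u'}-\vartheta L_u\ge0\}$ is $X(u')$.
\item[(E2)] If $b\perp u$, the point of least norm in
$\{L_{u+b}\ge0\}\cap\{L_{u-b}\ge0\}$ is $X(u)$.
\end{itemize}
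Indeed, the first set contains $X(u')$ and lies in $\{L_{u'}\ge0\}$. The second
contains $X(u)$ and lies in $\{L_u\ge0\}$.

\begin{example}\label{ex:1}
\emph{Haugazeau's algorithm with exact cuts, that is, the algorithm of
Corollary~\ref{cor:BA} with $\gamma_n^i=1$ and $|I_n|=1$, can diverge for three
intersecting closed convex sets in $\R^4$.}

Identify $e^\perp$ with $\R^3$. With $\eta_k=k^{-1/4}$, put
\[\omega_k=(\cos\eta_k\cos\log k,\ \cos\eta_k\sin\log k,\ \sin\eta_k).\]
The following estimates hold for all $m\ge M$, if $M$ is large. First,
$\|\omega_{m+1}-\omega_m\|^2\le1.5\,m^{-2}$. Second, for $m+2\le n\le1.1m$, the first
two coordinates give $\|\omega_n-\omega_m\|\ge0.9(n-m)/m$. Third, for $n>1.1m$, the
last coordinate gives $\|\omega_n-\omega_m\|\ge0.01\,m^{-1/4}$. Enlarging $M$ if
necessary, we get
\begin{equation}\label{eq:spiral}
\|\omega_n-\omega_m\|^2-\sum_{k=m}^{n-1}\|\omega_{k+1}-\omega_k\|^2\ge\frac1{5m^2}
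\qquad(m\ge M,\ n\ge m+2).
\end{equation}
For $k\ge M$ let $u_k=\rho_k\omega_k$, where $\rho_M=\frac12$ and
$\rho_{k+1}=\rho_k\ip{\omega_k}{\omega_{k+1}}$. Then $\rho_k$ decreases strictly to
some $\rho>0$, and $\ip{u_k-u_{k+1}}{u_{k+1}}=0$. For $n<m$ we have
$\ip{u_m-u_n}{u_n}<0$, because $\rho_m<\rho_n$. For $n\ge m+2$, the bound
$\rho_n/\rho_m\ge1-\frac12\sum_{k=m}^{n-1}\|\omega_{k+1}-\omega_k\|^2$ and
\eqref{eq:spiral} give $\ip{u_m-u_n}{u_n}\le-\rho^2/(10m^2)$.

We can therefore choose $\vartheta_m\ge3$ so large that
$g_m=L_{u_{m+1}}-\vartheta_mL_{u_m}$ is nonnegative at $X(u_n)$ for all $n\ne m$. It
is negative at $X(u_m)$. The gradient of $g_m$ is $-(\vartheta_m-1)e$ plus a vector
of $e^\perp$ of norm at most $(\vartheta_m+1)/2\le\vartheta_m-1$. Hence these
gradients have pairwise nonnegative inner products. It follows that the projection
of $X(u_m)$ onto $\{g_m\ge0\}$ lies in $S_1:=\bigcap_{k\ge M}\{g_k\ge0\}$, so it
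equals $P_{S_1}X(u_m)$. By (E1), a step with $S_1$ takes $X(u_m)$ to $X(u_{m+1})$.

Let $b\in\R^3$ be a unit vector orthogonal to $u_M$ with last coordinate zero. Put
$S_2=\{L_{u_M+b}\ge0\}$ and $S_3=\{L_{u_M-b}\ge0\}$. All three sets contain $e$. A
first step with $S_2$ gives $x_1=X(u_M+b)\notin S_3$ and $W_1=S_2$. A second step
with $S_3$ gives $x_2=X(u_M)$, by (E2). We then use $S_1$ repeatedly.

Both $b$ and $-b$ are cluster points of $\{\omega_k\}$. Along $\omega_k\to\pm b$ we
have $\ip{u_M\pm b-u_k}{u_k}\to\rho(1-\rho)>0$. So $X(u_k)$ belongs to each of $S_2$
and $S_3$ infinitely often. Whenever this happens, we insert one step with that set,
which leaves the iterate unchanged. Every set is then used infinitely often, and the
cluster points of the iterates fill a circle.
\end{example}

The next construction uses a slowly turning curve that tends weakly to zero, an idea
familiar from Hundal's example \cite{Hun}. We need Schoenberg's theorem \cite{Sch}:
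every Hilbert space admits a map $\Phi$ into a Hilbert space with
$\ip{\Phi(\xi)}{\Phi(\xi')}=\exp(-\|\xi-\xi'\|^2)$. Note that $\Phi(\xi_k)\wto0$
whenever $\|\xi_k\|\to\infty$.

\begin{example}\label{ex:2}
\emph{In $\ell^2$ there is a strict hybrid sequence for four sets that does not
converge weakly.}

\emph{Step 1.} We construct vectors $\xi_k$, $k\ge1$, with $\|\xi_k\|\to\infty$, and
summable numbers $\beta_k\ge0$, such that
\begin{equation}\label{eq:xi}
\|\xi_{k+1}-\xi_l\|^2\le\|\xi_k-\xi_l\|^2+\beta_k
\quad\text{if }l\equiv k\text{ or }l\equiv k+1\pmod 3.
\end{equation}
Let $v_k=(\cos\frac{2\pi k}3,\sin\frac{2\pi k}3)$, and let $v_k^\perp$ be its
rotation by $\pi/2$. For $k,l$ as in \eqref{eq:xi},
$\ip{v_{k+1}-v_k}{v_l^\perp}=\sqrt3/2$. Put $\delta_j=2^{-j^2}$. Divide the positive
integers into consecutive stages, where stage $j\ge1$ has
$n_j=2/(\delta_j\delta_{j+1})$ elements. For $k$ in stage $j$ let
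$t_{k+1}=t_k+1/(jn_j)$, with $t_1=0$. Define $\zeta_k\in\ell^2(\R^2)$ to have the
entry $0$ in places $i<j$, the entry $\delta_{j+1}v_k$ in place $j$, and the entry
$\delta_iv_k^\perp$ in places $i>j$. Put $\xi_k=(t_k,\zeta_k)$.

Then $t_k\to\infty$. For $k$ in stage $j$ we have $t_{k+1}\le j$,
$\|\zeta_k\|=O(\delta_{j+1})$, and
\[
\tfrac12\big(\|\xi_k-\xi_l\|^2-\|\xi_{k+1}-\xi_l\|^2\big)
\ge\frac{t_l-t_{k+1}}{jn_j}+\ip{\zeta_{k+1}-\zeta_k}{\zeta_l}-O(\delta_{j+1}^2),
\]
with absolute constants. If $k$ is last in its stage, the right side is at least
$-O(\delta_{j+1})$. Suppose it is not. If $l$ lies in stage $j$ or later, the right
side is at least $-1/(j^2n_j)-O(\delta_{j+1}^2)$. If $l$ lies in an earlier stage,
it is at least
\[
-\frac1{n_j}+\frac{\sqrt3}2\delta_j\delta_{j+1}-O(\delta_{j+1}^2)
\ge-O(\delta_{j+1}^2).
\]
The errors of stage $j$ add up to $O(j^{-2})$, which proves \eqref{eq:xi}.

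\emph{Step 2.} Put $w_k=\exp(\beta_1+\dots+\beta_{k-1})\Phi(\xi_k)$. These vectors
are bounded, tend weakly to $0$, and have positive inner products. Also
$\|w_1\|=1$, and $\ip{w_{k+1}-w_k}{w_l}\ge0$ for $k,l$ as in \eqref{eq:xi}. Adjoin a
unit vector $b$ orthogonal to all $w_k$, and put $q=(w_1+b)/2$.

Give the segment $[w_k,w_{k+1}]$ the colour $i\in\{1,2,3\}$ with $i\equiv k\pmod3$.
Give $[0,q]$ and $[q,w_1]$ colour $1$. Let $D_i$ be the closed convex hull of the
segments of colour $i$, and let $D_4=\{q\}$. Checking endpoints, and using
$\ip{w_1-q}{q}=0$, we see that the direction of each segment of colour $i\le3$ has
nonnegative inner product with every point of $D_i$.

Choose $k_1<k_2<\cdots$ with $\sum_j\ip{w_{k_j}}q<\infty$. Consider the polygonal
path whose $j$th part is
\[
w_{k_j}\to w_{k_j}+q\to q\to w_1\to w_2\to\dots\to w_{k_{j+1}}.
\]
The first two segments of each part have colours $1$ and $4$, and the others are
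coloured as above. Subdivide the path into points $\pi_1,\pi_2,\dots$ with
$\sum_n\|\pi_{n+1}-\pi_n\|^2<\infty$. Let $i_n$ be the colour of
$[\pi_n,\pi_{n+1}]$. Every colour occurs infinitely often. Since $w_{k_j}\wto0$, the
weak cluster points of $\{\pi_n:i_n=i\}$ lie in $D_i$. By the choice of the $k_j$,
there are summable $\varepsilon_n>0$ with
$\ip{\pi_{n+1}-\pi_n}w\ge-\varepsilon_n$ for all $w\in D_{i_n}$.

Append to $\pi_n$ the new coordinate $a_n=1+2\sum_{l<n}\varepsilon_l$. Append the
coordinate $a=\lim a_n$ to the points of each $D_i$. We keep the same notation. The
properties above persist, and now
\begin{equation}\label{eq:pos}
\ip{\pi_{n+1}-\pi_n}w\ge\varepsilon_n>0\qquad(w\in D_{i_n}).
\end{equation}

\emph{Step 3.} In a further orthogonal summand take the weakly null unit vectors
$\phi_n=\Phi(\log(n+10))$. The numbers $\chi_n=\ip{\phi_n}{\phi_{n+1}}>0$ satisfy
$\sum_n(1-\chi_n^2)\le\frac12$. We seek $u_n=\pi_n+\tau_n\phi_n$ with
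$\ip{u_n-u_{n+1}}{u_{n+1}}=0$, that is,
\[
\tau_{n+1}^2-\chi_n\tau_n\tau_{n+1}+\kappa_n=0,\qquad
\kappa_n=\ip{\pi_{n+1}-\pi_n}{\pi_{n+1}}.
\]
The $\kappa_n$ are square summable. Their partial sums are bounded, since
$2\kappa_n=\|\pi_{n+1}\|^2-\|\pi_n\|^2+\|\pi_{n+1}-\pi_n\|^2$. Take $\tau_1$ large,
and suppose that $\tau_1,\dots,\tau_n\ge\tau_1/2$ have been found. The quadratic then
has a root $\tau_{n+1}\ge\chi_n\tau_n/2\ge1$. For $l\le n$ we have
$\tau_l\le\|u_l\|\le\|u_1\|$ and
\[\tau_{l+1}^2=\chi_l^2\tau_l^2-2\kappa_l-\kappa_l^2/\tau_{l+1}^2.\]
Summation gives $\tau_{n+1}^2\ge\tau_1^2/2-C\ge\tau_1^2/4$, with $C$ independent of
$n$ and $\tau_1$. So the construction continues, and $\|u_n\|$ decreases to some
$\rho$.

\emph{Step 4.} Adjoin one more orthogonal unit vector $e$. Put $x_n=X(u_n)$ for
$n\ge1$, and let $S_i$ be the closed convex hull of $2e$ and $(e+D_i)/(1+\rho^2)$.
Then $F=\{2e\}$, since $S_2\perp b$ and $2e$ is the only point of $S_4$ orthogonal
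to $b$. For $n\ge1$ take $I_n=\{i_n\}$ and the cut
$h_n=L_{u_{n+1}}-\vartheta_nL_{u_n}$, with $0<\vartheta_n<1$. We have
$h_n(2e)=1-\vartheta_n>0$. For $w\in D_{i_n}$,
\[
(1+\rho^2)\,h_n\Big(\frac{e+w}{1+\rho^2}\Big)
=\ip{\pi_{n+1}-\pi_n}w+(1-\vartheta_n)\big(\ip{\pi_n}w-\rho^2\big).
\]
By \eqref{eq:pos}, this is at least $\varepsilon_n/2$ if $\vartheta_n$ is close
enough to $1$. Then $h_n>0$ on $S_{i_n}$, and by (E1) this cut takes $x_n$ to
$x_{n+1}$.

For the initial step, choose $b'\perp e$ whose inner product with points of $D_4$ is
$\frac14$ and with points of $D_2$ is $-\frac14$. The vector $b$ with appended
coordinate $-1/(4a)$ will do. Adding a multiple of $\phi_1$, we also arrange that
$b'\perp u_1$. For large $M$, the cuts $h_0^4=L_{u_1+Mb'}$ and $h_0^2=L_{u_1-Mb'}$
are positive on $S_4$ and $S_2$, respectively. With $I_0=\{2,4\}$ they produce
$x_1$, by (E2).

Condition (C2) follows from Step 2 and $\tau_n\phi_n\wto0$. Thus $\{x_n\}$ is a
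strict hybrid sequence, and all the data lie in a separable space. A weak limit
would lie in $F=\{2e\}$, which is impossible because $\|x_n\|\le1$.
\end{example}

\begin{corollary}\label{cor:iff}
All strict hybrid sequences for $N$ sets in $H$ converge strongly if and only if
$\dim H<\infty$ or $N\le3$.
\end{corollary}
\begin{proof}
In finite dimensions, (R) follows from (C2) and compactness. So sufficiency follows
from Theorem~\ref{th:R}. For necessity, embed Example~\ref{ex:2} in $H$ and adjoin
$N-4$ copies of $H$ with zero cuts.
\end{proof}

\begin{remark}
Example~\ref{ex:2} concerns general cuts. We have not shown that they can be produced
by extragradient steps or by metric projections. Thus, in infinite dimensions and
with no regularity or linearity, this paper does not settle Algorithm~\ref{alg} for
$N\ge4$, or the under-relaxed projection algorithm for $N\ge5$.
\end{remark}

\end{document}
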